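# Sharp Tail Bounds for Stochastic Gradient Tracking over Directed Networks with Random Link Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the guarantee in expectation for the gradient tracking method SAB–TV can be strengthened to a high-probability guarantee when links fail at random. There are $n\ge3$ agents on a fixed strongly connected graph, the local costs are smooth, and their average is strongly convex. Take two-point gradient noise, a common non-optimal starting point, and the best deterministic step-size schedule shared by the agents. The probability of missing a fixed small accuracy after $K$ iterations is then $e^{-\Theta(K)}$ if opposite links fail together. If directed links fail independently, it is $e^{-\Theta(\sqrt{K\ln K})}$ on the directed ring and $e^{-\Theta(\sqrt K)}$ on every other graph. In the last case, confidence $1-\delta$ costs $\Theta(\ln^2(1/\delta))$ iterations. The upper bounds hold for all bounded unbiased noise. For small constant step-sizes, we also give matching bounds on the error quantiles over an explicit range of confidence levels.

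**Index Terms:** Stochastic optimization, gradient tracking, random directed graphs, high-probability convergence, lower bounds

## I. Introduction

Devices that learn together over a wireless network face noisy gradients and unreliable links, and a link can fail in one direction only. Since a training run is rarely repeated, the probability of a bad run matters as much as the average error. We ask how small this probability can be made for gradient tracking.

The AB/Push-Pull method [2], [3] mixes decisions with row-stochastic weights and gradient trackers with column-stochastic weights. Its stochastic version for a fixed graph appears in [4]. Nguyen, Nguyen and Nedić [1] extend it to time-varying graphs under the name SAB–TV, and prove linear convergence in expectation to a neighborhood of the optimum. They assume that every graph is strongly connected, and remark that connectivity over time windows can replace this assumption. Random link failures produce such windows, with random lengths that have exponential tails.

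Later work proves linear speedup on fixed digraphs [5], shows that it can fail on periodic ones [6], and analyzes tracking under random link dropouts [7]. The closest result on tails is that of Armacki, Cai and Sayed [8]. For a fixed doubly stochastic matrix and Polyak–Łojasiewicz costs, they obtain suboptimality $O(\ln(1/\delta)/(nK))$ with probability $1-\delta$, so the failure probability decays exponentially in $K$. Exponential decay is also known for consensus-based inference over random networks [9]. One might therefore expect it for SAB–TV with random links.

We show that it fails, for the following reason. Suppose that for $T$ steps an agent's two outgoing links alternate, in phase with the sign of its noise. The two receivers accumulate opposite tracker errors of order $T$, while the sum of all trackers stays correct. An outage of $T$ further steps turns these errors into displacements of order $\alpha T^2$, where $\alpha$ is the step-size. The whole event has probability $e^{-O(T)}$, and $T\approx\alpha^{-1/2}$ already causes an error of constant size.

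**Contribution.** For bounded noise, Theorem 1 gives a high-probability convergence bound for SAB–TV under random link failures. For two-point noise, Theorem 2 matches it on every admissible cost, network and weight rule. Theorem 3 shows that no deterministic common schedule improves the order of the tail exponent. For a fixed network and a fixed small accuracy, the orders of $-\ln\mathbb P(\text{failure})$ are as follows.

| Link failures | Steady state, $\alpha\to0$ | Best schedule, $K\to\infty$ |
|---|---|---|
| two-way | $1/\alpha$ | $K$ |
| one-way, directed ring | $\sqrt{\ln(1/\alpha)/\alpha}$ | $\sqrt{K\ln K}$ |
| one-way, any other graph | $1/\sqrt\alpha$ | $\sqrt K$ |

The loss found in [6] is a network-dependent factor in an expected error. Here the order of decay changes, already with three agents. Our analysis uses the time-varying weighted averages of [1] and the standard tracker residual, as in [6]. It connects the tracker to the total energy of averaging systems, introduced by Chazelle [10].

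**Notations.** Points of $\mathbb R^p$ are rows, with Euclidean norm $|\cdot|$. For $\mathbf u\in\mathbb R^{n\times p}$ with rows $u^i$, let $\|\mathbf u\|=\max_i|u^i|$ and $\operatorname{osc}(\mathbf u)=\max_{i,j}|u^i-u^j|$. For an $n\times n$ matrix $M$ acting on such arrays, $\|M\|$ is its largest absolute row sum. We write $B_{t:s}=B_{t-1}\cdots B_s$ and $B_{s:s}=I$, and likewise for $A$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $n,L,\mu$, the law of the graphs and the weight rule.

## II. Stochastic AB/Push-Pull Method with Link Failures

### A. Problem Formulation

The agents minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^p$, where $n\ge3$.

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz, and $f$ is $\mu$-strongly convex with minimizer $x^*$.

**Assumption 2.** The samples $\xi_k^i$ are independent of each other and of the graphs. For all $x$, $\mathbb E\,g_i(x,\xi_k^i)=\nabla f_i(x)$ and $|g_i(x,\xi_k^i)-\nabla f_i(x)|\le\sigma$, where $\sigma>0$.

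This is stronger than the variance bound in [1], but it covers the logistic regression experiment there. Our lower bounds use the *sign oracle*
$$g_i(x,\xi)=\nabla f_i(x)+\sigma\xi z,$$
where $\xi=\pm1$ is a fair sign and $z$ is a fixed unit vector.

**Assumption 3.** The graphs $\mathbb G_k$ are i.i.d. subgraphs of a strongly connected graph $\mathbb G$ and contain all self-loops. The other edges are called links. One of the following holds.

- **(T)** $\mathbb G$ is symmetric. Opposite links are present together, independently across pairs, with probabilities in $(0,1)$.
- **(R)** Links are present independently, with probabilities in $(0,1)$, and $\mathbb G$ is the directed ring.
- **(F)** Links are present as in (R), and $\mathbb G$ is not a directed ring. Some node then has two outgoing links, which we call a fork.

**Assumption 4.** The matrix $A_k=A(\mathbb G_k)$ is row-stochastic and $B_k=B(\mathbb G_k)$ is column-stochastic. Their $(i,j)$ entries are positive exactly when $j\to i$ is an edge of $\mathbb G_k$.

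Thus senders know which links are available, as in [1], and no tracker mass is lost. Let $b\in(0,1/2]$ be a lower bound on all positive weights. For $t\ge1$, define
$$\Lambda(t)=1\ \text{ in (T)},\qquad \Lambda(t)=\frac{t}{1+\ln t}\ \text{ in (R)},\qquad \Lambda(t)=t\ \text{ in (F)}.$$
In each case $\Lambda(1)=1$, $\Lambda$ is nondecreasing, and $\Lambda(t)/t$ is nonincreasing.

### B. The SAB–TV Algorithm

Let $\mathbf g_k$ have rows $g_i(x_k^i,\xi_k^i)$. The method starts with $\mathbf y_0=\mathbf g_0$ and iterates
$$\mathbf x_{k+1}=A_k\mathbf x_k-\alpha_k\mathbf y_k,\qquad \mathbf y_{k+1}=B_k\mathbf y_k+\mathbf g_{k+1}-\mathbf g_k. \tag{1}$$
In [1], the step-size is a constant $\alpha$.

Let $\nabla F(\mathbf x)$ have rows $\nabla f_i(x^i)$. Put $\mathbf h_k=\mathbf g_k-\nabla F(\mathbf 1x^*)$ and $\mathbf v_k=\mathbf y_k-\mathbf h_k$. Then
$$\mathbf 1^{\mathsf T}\mathbf v_k=0,\qquad \mathbf v_{k+1}=B_k\mathbf v_k+(B_k-I)\mathbf h_k.$$
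The state $(\mathbf x_k,\mathbf v_k)$ depends only on graphs and samples before step $k$. Unrolling gives
$$\mathbf y_t=B_{t:0}\mathbf v_0+\sum_{s=0}^t\Delta_{t,s}\mathbf h_s, \tag{2}$$
where $\Delta_{t,t}=I$ and $\Delta_{t,s}=B_{t:s}-B_{t:s+1}$ for $s<t$. The same formula holds from any starting time. Note that $\sum_{s\le t}\Delta_{t,s}=B_{t:0}$, and that the columns of $\Delta_{t,s}$ sum to zero for $s<t$.

## III. High-Probability Analysis of SAB–TV

We first determine how much a tracker can accumulate from bounded inputs. Define
$$\mathcal E(T)=\max\ \sum_{s<T}\sum_{j=1}^n\big|[\Delta_{T,s}]_{ij}\big|,$$
where the maximum is over agents $i$ and possible sequences of $T$ graphs.

**Proposition 1.** *For all integers $T\ge1$, $c\Lambda(T)\le\mathcal E(T)\le C\Lambda(T)$.*

*Proof.* Let $e_i$ be the $i$-th coordinate vector and $w_t=B_{T:T-t}^{\mathsf T}e_i\in[0,1]^n$. Then $w_{t+1}=B_{T-t-1}^{\mathsf T}w_t$, so each node averages its value with those of its out-neighbors. Hence $\mathcal E(T)$ is the largest length $\sum_{t<T}\|w_{t+1}-w_t\|_1$ of such a trajectory. One step with a link into $i$ gives $\mathcal E(T)\ge b$, and clearly $\mathcal E(T)\le nT$. We may therefore assume that $T$ is large.

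*Case (T).* We use Chazelle's bound on the total 1-energy [10]. Let $w_{t+1}=P_tw_t$ with $w_0\in[0,1]^n$. Suppose that the $P_t$ are row-stochastic, with positive diagonals, symmetric zero patterns, and positive entries at least $b$. Then
$$\sum_t\ \sum_{j,l:\,[P_t]_{jl}>0}|w_t^j-w_t^l|\le C(n,b).$$
This sum dominates the length.

*Case (F).* Take a fork $j\to i$, $j\to l$, and let its links alternate as the only link present. The values $w^i=1$ and $w^l=0$ never change. From a value $w^j$, node $j$ moves up by at least $b(1-w^j)$ and then down by at least $bw^j$. Thus $\mathcal E(T)\ge b\lfloor T/2\rfloor$.

*Case (R), lower bound.* We adapt the classical example of agents chasing one another (see [11]). Keeping only the link $j\to j+1$ for $\ell=\lceil 2b^{-1}\ln T\rceil$ steps copies $w^{j+1}$ to $w^j$, up to an error $T^{-2}$. With exact copies, letting $i-1$ copy $i$ and then $i$ copy $i+1$ turns $e_i$ into $e_{i-1}$, because $n\ge3$. Each copy has length one. Repeat this around the ring. Averaging does not increase errors in the maximum norm, so the accumulated error is at most $1/T$. Hence $\mathcal E(T)\ge\frac12\lfloor T/\ell\rfloor$.

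*Case (R), upper bound.* Let $d_t^j=|w_t^j-w_t^{j+1}|$. Node $j$ moves toward $w_t^{j+1}$, so
$$|w_{t+1}^j-w_t^j|\le d_t^j-d_{t+1}^j+|w_{t+1}^{j+1}-w_t^{j+1}|.$$
If some link is absent throughout an interval, its sender does not move. Sum the inequality over the interval and proceed backward around the ring from that sender. The length over the interval is at most $n^2$ times the initial oscillation.

Split time into epochs, each ending as soon as every link has appeared in it. Group every $n-1$ epochs into a round. By the preceding bound, each round, complete or not, contributes at most $C$ times its initial oscillation. The matrix product over a complete round of $\ell$ steps has all entries at least $b^\ell$, so it contracts the oscillation by the factor $1-b^\ell$.

The complete rounds with $b^\ell\ge T^{-1/2}$ therefore contribute at most $C\sum_{m\ge0}(1-T^{-1/2})^m=C\sqrt T$. There are at most $CT/\ln T$ other rounds. ∎

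Call step $k$ *full* if $\mathbb G_k=\mathbb G$. Split time into *blocks*, each ending as soon as it contains $n$ consecutive full steps. The lengths $\ell_0,\ell_1,\dots$ are i.i.d., and $\mathbb Ee^{2\lambda\ell_0}<\infty$ for some $\lambda>0$. Let $j(t)$ be the index of the block containing step $t$. Set
$$\Pi=I-\tfrac1n\mathbf 1\mathbf 1^{\mathsf T},\qquad \tau_{t,s}=\|B_{t:s}\Pi\|,\qquad \pi_t=\tfrac1nB_{t:0}\mathbf 1.$$

Row-stochastic matrices do not increase oscillation, and column-stochastic matrices do not increase the $\ell_1$ norm. A product over $n-1$ full steps has all entries at least $b^{n-1}$. It therefore strictly contracts the oscillation, or the $\ell_1$ norm of zero-sum vectors, respectively. For some $\rho\in(0,1)$, it follows that
$$\operatorname{osc}(A_{t:s}\mathbf u)\le C\rho^{j(t)-j(s)}\operatorname{osc}(\mathbf u),\qquad \tau_{t,s}\le C\rho^{j(t)-j(s)},\qquad \mathbb E\tau_{t,s}\le C\rho^{t-s}. \tag{3}$$
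The last bound holds because disjoint groups of $n$ steps are full independently.

If $s<t'\le t$, then $\Delta_{t,s}=B_{t:t'}\Pi\Delta_{t',s}$. Taking $t'$ to be the start of block $i+1$ and applying Proposition 1 gives
$$\sum_{s\le t:\ j(s)=i}\|\Delta_{t,s}\|\le C\rho^{j(t)-i}\Lambda(\ell_i). \tag{4}$$
For $i=j(t)$, Proposition 1 gives (4) directly.

**Proposition 2.** *Let $q\ge1$ and $N\ge Cq$. Call a block $j\le N$ long if $\ell_j>\ell_*:=\lambda^{-1}\ln(N/q)$, and short otherwise. There is a constant $c_0>0$ such that, with probability at least $1-3e^{-5q}$,*
$$\sum_{\rm short}\ell_j^4\le CN,\qquad \sum_{\rm long}\ell_j\le Cq,\qquad \sum_{t<N}\min(\pi_t)\ge c_0N.$$

*Proof.* The variables $\ell_j^4\mathbb 1\{\ell_j\le\ell_*\}$ have bounded mean and are at most $\ell_*^4$. By Hoeffding's inequality, the first bound fails with probability at most $e^{-2N/\ell_*^8}$. This is at most $e^{-5q}$ when $N/q$ is large.

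Next,
$$\mathbb Ee^{\lambda\ell_j\mathbb 1\{\ell_j>\ell_*\}}\le1+e^{-\lambda\ell_*}\mathbb Ee^{2\lambda\ell_j}\le1+Cq/N,$$
so independence and Markov's inequality give the second bound.

Finally, each group of $n$ full steps contains a time $t$ with $\min(\pi_t)\ge b^{n-1}$. Hoeffding's inequality for $\lfloor N/n\rfloor$ disjoint groups gives the third bound. ∎

### A. Composite Relation

Let the step-size be a constant $\alpha>0$, and let the confidence parameter $q$ satisfy
$$q\ge\max\{1,\ln(1/\alpha)\},\qquad \theta:=\alpha q\Lambda(q)\le c_*. \tag{5}$$
The small constant $c_*$ is chosen last. Decreasing it forces $\alpha$ to be small and $q$ to be large. Define
$$Q=\sqrt{\alpha q}+\alpha q\Lambda(q),\qquad W_k=\|\mathbf x_k-\mathbf 1x^*\|+C_1\alpha q\|\mathbf v_k\|,$$
where $C_1\ge1$ is fixed in the next proof. Let $N_0=\lceil C_0/\alpha\rceil$, with $C_0=\max\{1,\ln4/(n\mu c_0)\}$.

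**Proposition 3.** *Assume (5) and $N_0\le N\le2N_0$. From any state with $\mathbf 1^{\mathsf T}\mathbf v_0=0$, with probability at least $1-e^{-3q}$,*
$$W_N\le\tfrac12W_0+C\sigma Q. \tag{6}$$

*Proof.* Translate so that $x^*=0$, and put
$$X=\|\mathbf x_0\|,\qquad V=\alpha q\|\mathbf v_0\|,\qquad S=X+V+\sigma,\qquad D=V+\theta S.$$
Condition on a graph sequence satisfying Proposition 2. All block indices below are at most $N$. Since $\ln N\le Cq$, every $\ell_j$ is at most $Cq$. With $H_j=\ell_j\Lambda(\ell_j)$, we have $\ell_j\Lambda(\ell_i)\le H_i+H_j$ and
$$\sum_{\rm short}H_j^2\le CN,\qquad \sum_{\rm long}H_j\le Cq\Lambda(q),\qquad \alpha\sum_jH_j\le C. \tag{7}$$

*Step 1: a priori bounds.* Let $\Gamma_t=\sum_{s\le t}\|\Delta_{t,s}\|$. By (4) and (7), $\Gamma_t\le C\Lambda(q)$ and $\alpha\sum_{t<N}\Gamma_t\le C$. By (2) and (3),
$$\|\mathbf y_t\|\le C\rho^{j(t)}\|\mathbf v_0\|+\Gamma_t\Big(\sigma+L\max_{s\le t}\|\mathbf x_s\|\Big).$$
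Also $\|\mathbf x_k\|\le X+\alpha\sum_{t<k}\|\mathbf y_t\|$ and $\sum_{t<N}\rho^{j(t)}\le Cq$. Gronwall's inequality gives $\max_{k\le N}\|\mathbf x_k\|\le CS$. Consequently, the terms $\alpha\|\mathbf y_t\|$ with $t<N$ in any one block sum to at most $CD$.

Using (1)–(3) and $\|A_{t:s}\mathbf x_s-\mathbf x_s\|\le\operatorname{osc}(\mathbf x_s)$, we obtain, for $s\le t\le N$,
$$\begin{aligned}
\operatorname{osc}(\mathbf x_t)&\le C\big(\rho^{j(t)}X+D\big),\\
\|\mathbf x_t-\mathbf x_s\|&\le C\big(\rho^{j(s)}X+(j(t)-j(s)+1)D\big),\\
\alpha q\|\mathbf v_N\|&\le C\big(\rho^{j(N)}V+\theta S\big).
\end{aligned} \tag{8}$$

*Step 2: the tracker.* Set $\phi_N=\mathbf 1/n$, $\phi_t^{\mathsf T}=\phi_{t+1}^{\mathsf T}A_t$ and $\hat x_t=\phi_t^{\mathsf T}\mathbf x_t$. Then $\hat x_{t+1}=\hat x_t-\alpha\phi_{t+1}^{\mathsf T}\mathbf y_t$.

Write $\mathbf h_s=\mathbf d_s+\boldsymbol\varepsilon_s$, where $\mathbf d_s=\nabla F(\mathbf x_s)-\nabla F(0)$ and $\boldsymbol\varepsilon_s$ is the noise. Equation (2) becomes
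$$\mathbf y_t=\pi_t\mathbf 1^{\mathsf T}\mathbf d_t+B_{t:0}\Pi(\mathbf v_0+\mathbf d_t)+\sum_{s\le t}\Delta_{t,s}(\mathbf d_s-\mathbf d_t)+\sum_{s\le t}\Delta_{t,s}\boldsymbol\varepsilon_s.$$
Thus $\mathbf y_t=n\pi_t\nabla f(\hat x_t)+\sum_{s\le t}\Delta_{t,s}\boldsymbol\varepsilon_s+\mathbf R_t$, where
$$\|\mathbf R_t\|\le C\operatorname{osc}(\mathbf x_t)+C\rho^{j(t)}(\|\mathbf v_0\|+S)+L\sum_{s\le t}\|\Delta_{t,s}\|\,\|\mathbf x_t-\mathbf x_s\|.$$
Multiply by $\alpha$ and sum over $t<N$. The first two terms contribute at most $C(\alpha ND+V+\alpha qS)\le CD$. By (4), (7) and (8), the third contributes at most
$$C\alpha\sum_{i\le j}\rho^{j-i}\ell_j\Lambda(\ell_i)\big(\rho^iX+(j-i+1)D\big)\le C(\theta X+D).$$
Hence $\alpha\sum_{t<N}\|\mathbf R_t\|\le CD$.

*Step 3: the noise.* Fix $k\le N$. The noise contributes $-\alpha\sum_iZ_i$ to $\hat x_k$, where
$$Z_i=\sum_{s:\ j(s)=i}\ \sum_{s\le t<k}\phi_{t+1}^{\mathsf T}\Delta_{t,s}\boldsymbol\varepsilon_s.$$
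Given the graphs, the $Z_i$ are martingale differences. By (4), $|Z_i|\le C\sigma\omega_i$, where $\omega_i=\sum_{j\ge i}\rho^{j-i}H_j$.

Split $\omega_i=\omega_i'+\omega_i''$ according to whether $j$ is short or long. Young's convolution inequality and (7) give $\sum_i(\omega_i')^2\le CN$ and $\sum_i\omega_i''\le Cq\Lambda(q)$.

Pinelis' inequality [12] states that Hilbert-space martingale differences $Y_i$ with $|Y_i|\le a_i$ satisfy $\mathbb P(|\sum Y_i|\ge r)\le2\exp(-r^2/(2\sum a_i^2))$. Apply it to $Y_i=Z_i\omega_i'/\omega_i$, and bound the remaining terms by the triangle inequality. With probability at least $1-2Ne^{-6q}$, simultaneously for all $k\le N$,
$$\alpha\Big|\sum_iZ_i\Big|\le C\alpha\sigma\big(\sqrt{qN}+q\Lambda(q)\big)\le C\sigma Q.$$

*Step 4: comparison with gradient descent.* Let $\gamma_t=\alpha n\phi_{t+1}^{\mathsf T}\pi_t\le\alpha n\le1/L$. We have shown that
$$\Big|\hat x_k-\hat x_0+\sum_{t<k}\gamma_t\nabla f(\hat x_t)\Big|\le C(D+\sigma Q)\qquad(k\le N).$$
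Let $\bar x_0=\hat x_0$ and $\bar x_{t+1}=\bar x_t-\gamma_t\nabla f(\bar x_t)$. Since $\sum\gamma_t\le C$, Gronwall's inequality gives $|\hat x_N-\bar x_N|\le C(D+\sigma Q)$. Since $\sum\gamma_t\ge nc_0C_0$, strong convexity gives $|\bar x_N|\le X\prod(1-\mu\gamma_t)\le X/4$. With (8), for some $C'\ge1$,
$$\|\mathbf x_N\|\le X/4+C'\big(\rho^{j(N)}X+V+\theta S+\sigma Q\big).$$
Choose $C_1=4C'$. The last line of (8) then yields
$$W_N\le\big(\tfrac14+C\rho^{j(N)}+C\theta\big)W_0+C\sigma Q.$$
As $j(N)+1\ge N/(Cq)\ge c/c_*$, this implies (6) for small $c_*$. The total failure probability is at most $3e^{-5q}+2Ne^{-6q}\le e^{-3q}$, because $N\le Ce^q$. ∎

### B. Convergence Theorem

**Theorem 1.** *Let Assumptions 1–4 and (5) hold. For every $k\ge N_0$, with probability at least $1-e^{-q}$,*
$$\max_i|x_k^i-x^*|\le W_k\le e^{-c\alpha k}W_0+C\sigma\big(\sqrt{\alpha q}+\alpha q\Lambda(q)\big).$$
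*This holds from any initial state with $\mathbf 1^{\mathsf T}\mathbf v_0=0$.*

*Proof.* Divide $[0,k)$ into $M=\lfloor k/N_0\rfloor$ windows with lengths in $[N_0,2N_0]$. Call a window bad if (6) fails on it. Given the past, this has probability at most $e^{-3q}$.

Any step multiplies $\|\mathbf x-\mathbf 1x^*\|+\|\mathbf v\|+\sigma$ by at most $C$. Since $\alpha q$ and $Q$ are at least $\alpha$, every window satisfies $W_{\rm end}\le2^J(W_{\rm start}+\sigma Q)$ for an integer $J\le C/\alpha\le Ce^q$.

Put $J'=2(J+1)$. The probability that, for some $i\ge1$, at least $i$ of the last $J'i$ windows are bad is at most
$$\sum_{i\ge1}\binom{J'i}{i}e^{-3qi}\le\sum_{i\ge1}(eJ'e^{-3q})^i\le e^{-q}.$$
Outside this event, fewer than $l/J'$ of the last $l$ windows are bad, for every $l\ge1$. The product of their factors, each $1/2$ or $2^J$, is then at most $2^{-l/2}$. Therefore $W_k\le2^{-M/2}W_0+C\sigma Q\sum_{l\ge1}2^{-l/2}$. ∎

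**Remark 1.** With bounded noise, Theorem 1 also holds with $\Lambda\equiv1$ for the networks of [1], where each graph is strongly connected and the positive weights are bounded below. Use blocks of length $n$, all regarded as short. Then (3), (4) and the conclusions of Proposition 2 hold deterministically, and the rest of the proof is unchanged.

## IV. Lower Bounds

This section uses the sign oracle. We now let $\hat x_K$ be any convex combination of $x_K^1,\dots,x_K^n$ whose weights depend only on the graph sequence. This includes each agent's iterate and the weighted average used in [1].

### A. Two Rare Events

Let $\alpha_k\ge0$ be deterministic, and set $\alpha_k=0$ for $k\ge K$. Write $\alpha[t,t')=\sum_{t\le k<t'}\alpha_k$ and $\alpha_\rho(t)=\sum_{k\ge t}\rho^{k-t}\alpha_k$.

**Proposition 4.** *There are constants $c_1\in(0,1)$ and $m\in\mathbb N$ with the following properties.*

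*(a) Let $0\le t_0<t_2\le K$, $a=\alpha[t_0,t_2)$ and $\alpha[t_0+1,K)\le c_1$. Then*
$$\mathbb P(|\hat x_K-x^*|\ge c\sigma a)\ge e^{-C(t_2-t_0)}.$$

*(b) In case (R) or (F), let $0\le t_0<t_1<t_2\le K-m$, $u=t_1-t_0$ and $a=\alpha[t_1,t_2)$. Suppose that*
$$\Lambda(u)a\le c_1,\qquad \alpha[t_2,K)\le c_1,\qquad \alpha[t_0,t_1)+\alpha_\rho(t_2)\le c_1a. \tag{9}$$
*Then*
$$\mathbb P(|\hat x_K-x^*|\ge c\sigma\Lambda(u)a)\ge e^{-C(t_2-t_0)}.$$

*Proof.* We compare two runs with the same graphs. We prescribe at most $t_2-t_0+m$ graphs, and give the runs opposite prescribed signs on a subinterval of $[t_0,t_2)$. All other randomness is shared. Tildes denote differences between the runs. These obey (2), starting from zero at time $t_0$.

Each prescription has probability at least $e^{-C(t_2-t_0)}$ and is independent of the shared randomness. At least one of the runs has error at least half the distance between their values of $\hat x_K$. It therefore suffices to bound this distance from below on an event of probability $1/2$.

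*Persistence after $t_2$.* Here let $\Gamma_t=\sum_{s=t_2}^t\|\Delta_{t,s}\|$. For $s<t$ we have $\|\Delta_{t,s}\|\le(n+1)\tau_{t,s+1}$, so (3) gives $\mathbb E\Gamma_t\le C$. Prescribing the first $m$ graphs after $t_2$ changes only the constants in this bound and in (3). By Markov's inequality, with probability at least $1/2$,
$$\sum_{t\ge t_2}\alpha_t\Gamma_t\le C\alpha[t_2,K),\qquad \sum_{t\ge t_2}\alpha_t\tau_{t,t_2}\le C\alpha_\rho(t_2). \tag{10}$$
For $t\ge t_2$ we have $\|\tilde{\mathbf h}_t\|\le L\|\tilde{\mathbf x}_t\|$. On the event (10), the sum $Y=\sum_{t\ge t_2}\alpha_t\|\tilde{\mathbf y}_t\|$ thus satisfies
$$Y\le C\alpha_\rho(t_2)\|\tilde{\mathbf v}_{t_2}\|+Cc_1(\|\tilde{\mathbf x}_{t_2}\|+Y).$$
For small $c_1$, this gives
$$\|\tilde{\mathbf x}_K-A_{K:t_2}\tilde{\mathbf x}_{t_2}\|\le Y\le Cc_1\|\tilde{\mathbf x}_{t_2}\|+C\alpha_\rho(t_2)\|\tilde{\mathbf v}_{t_2}\|. \tag{11}$$

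*Part (a).* On $[t_0,t_2)$, remove all links. Give all agents the sign $-1$ in the first run and $+1$ in the second. Then $\tilde{\mathbf v}_{t_2}=0$.

The gradient difference vanishes at step $t_0$, so $D=\max_{t\le t_2}\|\tilde{\mathbf x}_t\|$ satisfies $D\le2\sigma a+Lc_1D$. For small $c_1$ we get $D\le4\sigma a$ and
$$\langle\tilde x_{t_2}^i,z\rangle\ge2\sigma a-Lc_1D\ge\sigma a\qquad\text{for all }i.$$
By (11), $\langle\tilde x_K^i,z\rangle\ge\sigma a/2$ for all $i$. The same bound holds for any convex combination.

*Part (b).* Put $R=\sigma\Lambda(u)a$. We prescribe three phases.

*Accumulation.* On $[t_0,t_1)$, use graphs and an agent $i$ that attain $\mathcal E(u)$. In the first run, set $\xi_s^j=-\operatorname{sign}[\Delta_{t_1,s}]_{ij}$, with $\operatorname{sign}0=1$. Use the opposite signs in the second run.

*Outage.* On $[t_1,t_2)$, remove all links, so that $\tilde{\mathbf v}_t$ stays constant. Let $D=\max_{t\le t_2}\|\tilde{\mathbf x}_t\|$. By Proposition 1, $\|\tilde{\mathbf y}_t\|$ and $\|\tilde{\mathbf v}_t\|$ are at most $C\Lambda(u)(\sigma+LD)$ for $t\le t_2$. Since $\alpha[t_0,t_2)\le2a$, condition (9) gives $D\le CR\le Cc_1\sigma$. For small $c_1$, throughout the outage,
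$$-\langle\tilde y_t^i,z\rangle\ge(2\sigma-LD)\mathcal E(u)-LD\ge\sigma\mathcal E(u).$$
Moreover, $\|\tilde{\mathbf x}_{t_1}\|\le Cc_1R$ by (9). Therefore
$$\langle\tilde x_{t_2}^i,z\rangle\ge c'R,\qquad \|\tilde{\mathbf x}_{t_2}\|\le C'R,\qquad \|\tilde{\mathbf v}_{t_2}\|\le C'\sigma\Lambda(u),$$
where $c',C'$ depend on neither $m$ nor the sufficiently small $c_1$.

*Broadcast.* For the next $m$ steps, keep only a spanning tree directed away from $i$. The powers of its matrix $A$ converge to $\mathbf 1e_i^{\mathsf T}$. Choose $m$, in terms of $c'/C'$, so that every row of $A_{t_2+m:t_2}\tilde{\mathbf x}_{t_2}$ has inner product at least $c'R/2$ with $z$. Further averaging preserves this property.

By (9), the right side of (11) is at most $Cc_1R$. Choosing $c_1$ after $m$, we obtain $\langle\tilde x_K^j,z\rangle\ge c'R/4$ for every $j$. ∎

### B. Constant Step-Sizes

**Theorem 2.** *Let Assumptions 1, 3, 4 and (5) hold, with the sign oracle. For all sufficiently large $k$,*
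$$\mathbb P\Big(|\hat x_k-x^*|\ge c\sigma\big(\sqrt{\alpha q}+\alpha q\Lambda(q)\big)\Big)\ge e^{-Cq}.$$

*Proof.* It suffices to treat the two terms separately.

*The term $\alpha q\Lambda(q)$.* In case (T), it is at most $\sqrt{\alpha q}$. Otherwise, apply Proposition 4(b) with
$$K=k,\qquad t_2=k-m,\qquad t_1=t_2-\lceil q\rceil,\qquad u=\lfloor c_1q/2\rfloor.$$
Condition (9) holds for small $c_*$, and $\Lambda(u)a\ge c\alpha q\Lambda(q)$.

*The term $\sqrt{\alpha q}$.* We use a standard change of measure. Let $\beta=C_2\sqrt{\alpha q}$ and $M=\lceil C_3/\alpha\rceil$, where $C_2,C_3\ge1$ are large constants. For small $c_*$ we have $\beta<1$. Let $\mathbb P^\circ$ be the law under which the signs on $[k-M,k)$ have mean $\beta$.

On that interval the oracle is unbiased for the costs $f_i+\sigma\beta\langle z,\cdot\rangle$, with noise at most $2\sigma$. The minimizer $x^\circ$ of their average satisfies
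$$\sigma\beta/L\le|x^\circ-x^*|\le\sigma\beta/\mu.$$

Apply Theorem 1 twice with confidence parameter $q_0=\ln(1/\alpha)\le q$. Its error term is at most $C\sigma\sqrt{\alpha q_0}$, because $\alpha q_0^3\le C$. For large $k$, the first application gives $W_{k-M}\le C\sigma\beta$ with probability at least $1-\alpha$. Recentering at the modified problem changes $W$ by at most $C\sigma\beta$. The second application gives, with $\mathbb P^\circ$-probability at least $1-2\alpha\ge1/2$,
$$\|\mathbf x_k-\mathbf 1x^\circ\|\le C\sigma\beta\,(e^{-cC_3}+1/C_2)\le\sigma\beta/(2L).$$
On this event $E$, we have $|\hat x_k-x^*|\ge\sigma\beta/(2L)$.

Finally, $\mathrm{KL}(\mathbb P^\circ\|\mathbb P)\le nM\beta^2\le Cq$. The entropy inequality $\mathbb P^\circ(E)\ln(1/\mathbb P(E))\le\mathrm{KL}(\mathbb P^\circ\|\mathbb P)+\ln2$ gives $\mathbb P(E)\ge e^{-Cq}$. ∎

**Remark 2.** Since $\theta\le Q\le2\sqrt\theta$, a fixed small accuracy corresponds to $q\Lambda(q)=\Theta(1/\alpha)$. Theorems 1 and 2 thus give the steady-state column of the table in Section I.

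### C. Arbitrary Step-Size Schedules

Define
$$P_K(r)=\inf\ \mathbb P\Big(\max_i|x_K^i-x^*|>r\Big),$$
where the infimum is over deterministic $\alpha_0,\dots,\alpha_{K-1}\ge0$. The schedule may depend on $K$, $r$, the costs and the law of the network.

**Theorem 3.** *Let Assumptions 1, 3 and 4 hold, with the sign oracle, and let all agents start at the same point $x_0\ne x^*$. There is $r_0>0$ such that, for each fixed $r\in(0,r_0)$, as $K\to\infty$,*
$$-\ln P_K(r)=\begin{cases}\Theta(K)&\text{in case (T)},\\ \Theta(\sqrt{K\ln K})&\text{in case (R)},\\ \Theta(\sqrt K)&\text{in case (F)}.\end{cases}$$
*As $\delta\to0$, the least $K$ with $P_K(r)\le\delta$ is, respectively,*
$$\Theta\big(\ln(1/\delta)\big),\qquad \Theta\Big(\frac{\ln^2(1/\delta)}{\ln\ln(1/\delta)}\Big),\qquad \Theta\big(\ln^2(1/\delta)\big).$$
*The constants here may also depend on the costs, $\sigma$, $x_0$ and $r$. The upper bounds on $P_K(r)$ hold for every oracle satisfying Assumption 2.*

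*Proof.* Let $T$ be the least positive integer with $T\Lambda(T)\ge K$. It has the three stated orders, so we must show that $-\ln P_K(r)=\Theta(T)$.

For the upper bound on $P_K(r)$, apply Theorem 1 with $\alpha=C_4/K$ and $q=c_4T$. First take $C_4$ large enough that $K\ge N_0$ and the transient term is at most $r/2$. Then take $c_4$ small enough that $\theta\le c_*$ and $C\sigma Q\le r/2$. This gives $P_K(r)\le e^{-c_4T}$ for large $K$.

For the lower bound, fix a schedule and extend it by zeros. The extra steps only average the iterates, so they cannot increase the largest error. We may therefore apply Proposition 4 with any larger horizon. Let $\kappa\in(0,c_1]$ be a small constant.

*Case 1: $\alpha[0,K)\le\kappa$.* Since $\mathbf y_0=\mathbf g_0$, we have $\mathbf y_t=\sum_{s\le t}\Delta_{t,s}\mathbf g_s$. By (10) with $t_2=0$, with probability at least $1/2$ the quantity $D=\max_t\|\mathbf x_t-\mathbf 1x_0\|$ satisfies
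$$D\le C\kappa\big(\sigma+\|\nabla F(\mathbf 1x_0)\|+LD\big).$$
Fix $\kappa$ so that this forces $D\le|x_0-x^*|/2$. The final error is then at least $|x_0-x^*|/2$.

In the remaining cases, let $k_0$ be the largest index with $\alpha[k_0,K)>\kappa$. Then $\alpha[k_0+1,K)\le\kappa$.

*Case 2: $\alpha[t,t+3T)\ge\kappa/2$ for some $t\ge k_0$.* Proposition 4(a) gives an error of at least $c\sigma\kappa$ with probability at least $e^{-CT}$. Under (T) we have $T=K$, so Cases 1 and 2 are exhaustive.

*Case 3: neither case applies.* Then $\alpha[k_0+3T,K)>\kappa/2$. Put $U=\lfloor c_1T/8\rfloor$. For $k_0+U<t<K$, define
$$a(t)=\alpha[t,t+T),\qquad a'(t)=\alpha[t-U,t)+\alpha_\rho(t+T).$$
Counting the total weight of each step-size gives, for large $K$,
$$\sum_ta(t)\ge\frac{\kappa T}{2},\qquad \sum_ta'(t)\le\kappa\Big(U+\frac1{1-\rho}\Big)\le\frac{c_1\kappa T}{4}.$$
Hence some $t_1$ satisfies
$$a(t_1)-a'(t_1)/c_1\ge\kappa T/(4K).$$
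Write $a=a(t_1)$, and note that $a<\kappa/2\le c_1$. Let $u$ be the largest integer in $[1,U]$ with $\Lambda(u)a\le c_1$. Condition (9) holds with $t_0=t_1-u$ and $t_2=t_1+T$.

If $u=U$, then $\Lambda(u)a\ge c\kappa T\Lambda(T)/K\ge c\kappa$. If $u<U$, then $\Lambda(u)a\ge\Lambda(u+1)a/2>c_1/2$. Proposition 4(b) therefore gives an error of at least $c\sigma\kappa$ with probability at least $e^{-CT}$.

Taking $r_0=\min\{|x_0-x^*|/2,\,c\sigma\kappa\}$ proves the first claim. Cases 1 and 2, with $K$ in place of $T$, also show that $P_K(r)>0$ for every $K$. Inverting the three rates gives the second claim. ∎

**Remark 3.** The slow decay is caused by the tracker. Take $p=1$ and $f_i(x)=x^2/2$ for all $i$. On the same network, run $\mathbf x_{k+1}=A_k(\mathbf x_k-\mathbf g_k/(k+1))$, which uses no tracker. Then $\mathbf x_K=-K^{-1}\sum_{s<K}A_{K:s}\boldsymbol\varepsilon_s$. Given the graphs, Hoeffding's inequality bounds its failure probability by $2ne^{-Kr^2/(2\sigma^2)}$. On this instance in case (F), SAB–TV fails with probability at least $e^{-C\sqrt K}$ under every schedule covered by Theorem 3.

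## V. Conclusions

With bounded noise, SAB–TV can attain exponentially small failure probability when every graph is strongly connected or when opposite links fail together. With independent one-way failures and two-point noise, the best tail exponent has order $\sqrt{K\ln K}$ on the directed ring and $\sqrt K$ on every other graph. No deterministic common schedule avoids this loss. Our bounds are sharp up to constants for each fixed network and problem. They do not determine how the constants depend on $n$, and they do not cover step-sizes chosen adaptively from the observed trackers.
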